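# Stacked nearest neighbors and stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting one of $m$ training examples changes the prediction of a $k$-nearest-neighbor rule with probability at most $k/m$, for every metric and distribution. We ask how much of this guarantee survives when such rules are stacked. For a stack of fixed depth $L$ whose $l$-th level consults $K_l$ neighbors in total, we show that the worst-case hypothesis stability has order
$$\frac{K_L}{m}\prod_{l<L}(K_l+\log m).$$
The upper bound always holds, and it is attained whenever it is polynomially small. For two levels and a combiner that uses a norm, the answer depends on how the combiner is trained. In-sample predictions incur the logarithm even with ordinary 1-NN and 3-NN classifiers. Leave-one-out predictions remove it, and the sharp order becomes $K_1K_2/m$ in every dimension.

## 1 Introduction

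Stacking [2] trains a combiner on the predictions of several base models. Arsov, Pavlovski and Kocarev [1] proposed to explain it through hypothesis stability. They argue that the stability of a stack is the product of the stabilities of its parts, and their examples use $k$-NN both as a base model and as a combiner. Their argument treats the parts as independent, although all are trained on the same data. The formula does not hold: Theorem 5.4 gives a stack for which it predicts $3/m^3$, while the true order is $(\log m)/m$.

Their examples nevertheless raise a question that appears not to have been studied: *how stable is a stack of nearest-neighbor rules?* The classical bound $k/m$ rests on the fact that only $k$ examples can matter to a prediction. This fails at the second level, where deleting a distant example can move another example next to the query. It is not evident that the stability even tends to zero.

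This paper makes three contributions.

- We prove a distribution-free stability bound for stacks of any depth and width.
- We match it at every fixed depth with a stack of 1-NN classifiers. Neighbor counts add within a level and multiply across levels, with a surcharge of $\log m$ at each level below the top.
- We show that, for two levels with a normed combiner, leave-one-out training removes the surcharge and in-sample training does not.

Section 2 fixes the notation, Section 3 defines the stacks, and Section 4 reviews earlier work. Section 5 contains the results and their proofs, and Section 6 concludes.

## 2 Notation and Prerequisites

The training set $\mathcal D=\{z_1,\dots,z_m\}$, $m\ge2$, consists of i.i.d. examples $z_j=(x_j,y_j)$, and $\mathcal D^{\setminus i}$ omits $z_i$. The query $x$ is the input of an independent example. We write $\log$ for $\log_2$. All maps are assumed measurable.

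Each example carries an independent random *mark*, which we regard as part of $z_j$. The mark contains one independent uniform tie-breaking key for each rule. It may also contain a fold number or bag multiplicities. Deleting an example leaves the other marks unchanged, so all algorithms below are symmetric functions of the marked sample.

A *term* is a conjunction of Boolean literals on distinct variables, and its *width* is the number of literals. A *restriction* fixes some variables and leaves the others free. Each leaf of a decision tree of depth $w$ defines a term of width at most $w$, and every assignment satisfies exactly one of these terms.

## 3 Combining Predictors: Stacks of Nearest-Neighbor Rules

**Definition 3.1 (Stack).** A stack of depth $L$ maintains a state for each training row $j$ and for the query row $0$. Initially $h_j^0=z_j$ and $h_0^0=x$.

Level $l$ consists of finitely many rules. Rule $t$ has a neighbor count $k_{l,t}\ge1$ and a dissimilarity $d_{l,t}$ with values in $[0,\infty]$. For each row $j$, it selects the $k_{l,t}$ training rows $j'$ with the smallest $d_{l,t}(h_j^{l-1},h_{j'}^{l-1})$, breaking ties by its keys. Rows at infinite dissimilarity are never selected, even if this leaves fewer neighbors.

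The state $h_j^l$ consists of $h_j^{l-1}$ together with an arbitrary function of it and of the ordered selected states. The prediction $F_{\mathcal D}(x)$ is a function of $h_0^L$. The same maps are used for $\mathcal D$ and $\mathcal D^{\setminus i}$.

The stack has *widths* $K_1,\dots,K_L$ if $\sum_tk_{l,t}\le K_l$ for each $l$. We put
$$\Lambda=K_L\prod_{l<L}(K_l+\log m).$$

**Example 3.1 (Training protocols).** In *in-sample* stacking, the version in [1], a row may select itself. In *leave-one-out* stacking [2], a row is at infinite dissimilarity from itself. In $V$-fold stacking, it is at infinite dissimilarity from its whole fold. Bag-stacking and dag-stacking [3], with Poisson bootstrap samples or independent assignment to disjoint bags, forbid each rule to select outside its bag. Any level may also use the original inputs.

**Definition 3.2 (Two-level stack with a normed combiner).** There are $T$ base rules, with finite dissimilarities between inputs and $K=k_1+\dots+k_T$ neighbors in total. Each returns a real function of $x$ and of the inputs and labels of its ordered neighbors. Together they give a vector $f_{\mathcal D}(x)\in\mathbb R^T$.

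The feature vector of row $j$ is $f_{\mathcal D}(x_j)$ under in-sample training and $f_{\mathcal D^{\setminus j}}(x_j)$ under leave-one-out training. The combiner selects the $k$ rows whose features are nearest to $f_{\mathcal D}(x)$ in a fixed norm. It returns a function of $f_{\mathcal D}(x)$ and of their features and labels.

## 4 Related work: stability of local rules and sensitivity of circuits

### 4.1 Stability and generalization

**Definition 4.1 (Hypothesis stability)** [4]. The hypothesis stability of $F$ for a loss $\ell$ is
$$\beta=\mathbf E\,|\ell(F_{\mathcal D},z)-\ell(F_{\mathcal D^{\setminus i}},z)|.$$

We work with
$$\Delta=\mathbb P[F_{\mathcal D}(x)\ne F_{\mathcal D^{\setminus i}}(x)],$$
which does not depend on $i$. If $0\le\ell\le M$, then $\beta\le M\Delta$. For binary labels and the classification loss, $\beta=\Delta$. All our lower bounds are in this binary setting.

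**Theorem 4.1 (Generalization error bound)** [4, Thm. 2]. *If $0\le\ell\le M$, then with probability at least $1-\delta$ the generalization error and the leave-one-out error satisfy*
$$R_{gen}\le R_{loo}+\sqrt{\frac{M^2+6Mm\beta}{2m\delta}}.$$

For one level, the bound $\Delta\le k/m$ goes back to Rogers and Wagner [5]. Devroye and Wagner [6] improved it to $O(\sqrt k/m)$ for majority votes. Recent assumption-free stability theorems for ensembles [7, 8] concern averaging and do not cover a trained combiner. We know of no valid earlier bound for stacked nearest-neighbor rules.

### 4.2 Circuits and hard attention

A level of a stack resembles a layer of hard attention, which Hahn [9] analyzed with restrictions. Hao, Angluin and Frank [10] simulate hard-attention networks over finite alphabets by bounded-depth circuits. With Boppana's theorem [11], this gives polylogarithmic average sensitivity at fixed depth and width. The simulation spends several layers of gates per level, and its size is exponential in the product of the widths. It therefore gives neither the exponent $L-1$ nor the linear dependence on each width.

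The closest earlier work is that of Kumar [12]. He extends Håstad's switching lemma [13], at a cost of $2^k$, to gates that are constant on inputs of Hamming weight at least $k$. The expression $k(k+\log S)^{d-1}$ appears in his bounds for circuits of size $S$ and depth $d$. Our Lemma 5.1 is a variant for adaptively chosen lists and a fixed sample size, proved by Razborov's encoding method [14]. Adaptivity lets us take a union bound over rows instead of states, of which there can be roughly $m^{K_1\cdots K_l}$.

The logarithmic lower bounds adapt the tribes function [15] and its iterates [16] to an unordered sample. The two-level upper bound uses Stone's cone argument [17] and the block argument for stable compression schemes [18].

## 5 Stability analysis of stacked nearest neighbors: what multiplies, and when?

### 5.1 Stability of stacks of any depth

**Theorem 5.1 (Upper bound).** *For every distribution and every stack with widths $K_1,\dots,K_L$,*
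$$\Delta\le512^L\,\Lambda/m.$$

We will view $\mathcal D$ as a random half of $2m$ examples and reveal it in stages, one stage per level. The following lemma describes one stage.

A *$K$-round search of width $w$* proceeds as follows. Each round has a finite ordered list of terms of width at most $w$, determined by the results of the earlier rounds. The result of the round is the position of the first satisfied term, or "none". There are at most $K$ rounds.

**Lemma 5.1 (Switching for searches).** *Consider such a search on $2n$ variables, and let $1\le n'\le n/(128w)$. Choose uniformly a restriction $\rho$ with $n-n'$ ones, $n-n'$ zeros and $2n'$ free variables. For every integer $s\ge1$, with probability at least $1-2^{K-s}$, a decision tree of depth less than $s$ computes all results of the restricted search.*

*Proof.* Define a tree that maintains a partial assignment $\alpha$, initially $\rho$. It scans the current list and skips the terms falsified by $\alpha$. On reaching any other term, it *visits* that term: it queries the term's unassigned variables, called its *block*, and adds the answers to $\alpha$. The round ends when a visited term turns out to be satisfied or the list is exhausted. This tree computes the search.

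Call $\rho$ bad if some path makes at least $s$ queries. Fix such a path and cut it after the $s$-th query, shortening the last block if necessary. Extend $\rho$ to $\rho^*$ by giving each of these $s$ variables the value demanded by the term in whose block it lies.

Record the visits in a word. An empty block contributes a blank symbol. Each variable of a nonempty block contributes its position in the term, its answer on the path, and a bit saying whether it ends the block. A visit with an empty block ends a round, so there are at most $K$ blanks. Padding to exactly $K$ blanks shows that the number of words is at most
$$\binom{K+s}{s}(4w)^s\le2^K(8w)^s.$$

The word and $\rho^*$ determine $\rho$. To see this, replay the scan using $\alpha^*$, defined as $\rho^*$ overwritten by the answers decoded so far. Since $\alpha^*$ extends $\alpha$, it falsifies every term that the original scan skipped. By the choice of $\rho^*$, it does not falsify the next visited term. The replay therefore finds that term, and the word supplies its block and answers. Unless this is the last visit, all variables of the term now have their path values, so the replay also knows whether the round ends. It thus recovers the $s$ variables, and freeing them gives $\rho$.

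The restriction $\rho^*$ has $n-n'+c$ ones and $n-n'+s-c$ zeros for some $0\le c\le s$. For each $c$, a comparison of multinomial coefficients shows that the number of such restrictions, divided by the number of choices of $\rho$, is at most
$$\Big(\frac{2n'}{n-n'}\Big)^s\le\Big(\frac{4n'}{n}\Big)^s.$$
Since $s+1\le2^s$, the probability that $\rho$ is bad is at most $2^K(64wn'/n)^s\le2^{K-s}$. ∎

*Proof of Theorem 5.1.* Draw $2m$ examples and the query, and condition on them. An assignment $\sigma\in\{0,1\}^{2m}$ specifies which examples are present. Each state $h_j^l$ is now a function of $\sigma$, with the value $\bot$ when row $j$ is absent.

Set $w_0=1$, $n_0=m$ and, for $1\le l<L$,
$$w_l=K_l+1+\lceil\log(3m^2)\rceil\le4(K_l+\log m),\qquad n_l=\Big\lfloor\frac{n_{l-1}}{128w_{l-1}}\Big\rfloor.$$
Then $n_{L-1}=\lfloor m/A\rfloor$, where $A=\prod_{l=0}^{L-2}(128w_l)$. If $A>m$, the theorem is trivial. Otherwise $n_{L-1}\ge m/(2A)$.

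For $l=1,\dots,L-1$, apply a random restriction as in Lemma 5.1 that reduces the number of free variables from $2n_{l-1}$ to $2n_l$. Then complete the assignment to $\sigma$ by setting a random half of the remaining free variables to one. Let $i$ be uniform in that half, and let $\sigma'$ be $\sigma$ with coordinate $i$ set to zero. The procedure is invariant under permutations, and $\sigma$ has $m$ ones. Unconditionally, therefore, $\sigma$ and $\sigma'$ describe an i.i.d. training set before and after a random deletion.

*The lower levels.* Call stage $l$ *good* if, after the first $l$ restrictions, each of the $2m+1$ functions $h_j^l$ has a decision tree of depth at most $w_l$. Stage $0$ is good.

If stage $l-1$ is good, then $h_j^l$ is determined by a $(K_l+1)$-round search of width $w_{l-1}$. The first round lists the leaves of the tree of row $j$ and finds $h_j^{l-1}$. If this is not $\bot$, each further round finds one neighbor for one rule. That round lists the leaves of all training rows that the rule has not yet selected. It omits leaves with value $\bot$ or infinite dissimilarity, and sorts the rest by dissimilarity and key. The first satisfied term gives the next neighbor together with its state.

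By Lemma 5.1 and a union bound, stage $l$ then fails with conditional probability at most $(2m+1)2^{K_l+1-w_l}\le1/m$. Thus stage $L-1$ is good with probability at least $1-(L-1)/m$.

*The top level.* Fix restrictions for which stage $L-1$ is good, and fix the corresponding trees. For a completion $\tau$, let $W(\tau)$ be the set of variables read on $\tau$ by the trees of the query row and of the rows that it selects at level $L$. Then $|W(\tau)|\le2K_Lw_{L-1}$.

Suppose that $i\notin W(\sigma)\cup W(\sigma')$. Then the query has the same level-$(L-1)$ state under both assignments. Every row selected under either assignment is present, with the same state, under both. Each rule therefore makes the same selection, and the predictions agree.

Given $\sigma$, the index $i$ is uniform among $n_{L-1}$ ones. Given $\sigma'$, it is uniform among $n_{L-1}+1$ zeros. Consequently,
$$\Delta\le\frac{L-1}m+\frac{4K_Lw_{L-1}}{n_{L-1}}\le\frac{L-1+8\cdot512^{L-1}\Lambda}{m}\le\frac{512^L\Lambda}m.\qquad∎$$

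Together with Theorem 4.1, this gives $R_{gen}\le R_{loo}+O_L\big(M\sqrt{\Lambda/(m\delta)}\big)$ for every protocol in Example 3.1. Here $R_{loo}$ is computed by refitting the whole stack.

### 5.2 Why does every level cost a logarithm?

A lower level can detect that a region of mass about $(\log m)/m$ is empty. Such an event is rare and fragile, and the next level can search many regions for it. This effect can be iterated.

**Theorem 5.2 (Matching lower bound).** *Fix $L\ge1$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, for all sufficiently large $m$ and all widths with $\Lambda\le m^{1-\varepsilon}$, some distribution and some leave-one-out stack with these widths satisfy*
$$\Delta\ge c\,\Lambda/m.$$
*Every rule is a 1-NN classifier for a pseudometric on the input and the previous level's predictions. The output is the parity of the $K_L$ top-level predictions.*

*Proof.* *Parameters.* Let $\lambda=\varepsilon\ln m/(8L)$, which is at least $1$ for large $m$. Set $(T_l,\lambda_l)=(1,\lambda)$ if $l<L$ and $K_l<\lambda$, and set $(T_l,\lambda_l)=(K_l,1)$ otherwise. Then $c_1\Lambda\le\prod_lT_l\lambda_l\le\Lambda$ for some $c_1=c_1(L,\varepsilon)>0$.

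Starting from $q_0=1-1/e$, define
$$b_l=\Big\lceil\frac{\lambda_l}{q_{l-1}}\Big\rceil,\qquad p_l=(1-q_{l-1})^{b_l},\qquad q_l=\frac{1-(1-2p_l)^{T_l}}{2e}.$$
Since $e^{-2q}\le1-q\le e^{-q}$ on $[0,q_0]$, induction gives
$$e^{-2\lambda_l-2}\le p_l\le1/e,\qquad p_l/e\le q_l\le1/e.\tag{1}$$

Take a tree of height $L$ in which each node of height $l$ has $T_l$ groups of $b_l$ children. By (1), for large $m$ its number of non-root nodes satisfies
$$N\le L\,(2e^{2\lambda+3})^L\Lambda\le m^{1-\varepsilon/2}.$$

*The distribution.* Each non-root node is an input of mass $1/m$ with label $0$. One further input, the *anchor*, has mass $1/4$ and label $1$. The remaining mass, at least $1/2$, is spread without atoms over *generic* inputs with label $0$.

*The stack.* Level $l$ has $T_l$ rules. A row at a leaf always *fires*. A row at a node of height $l\ge1$ fires if an odd number of its level-$l$ predictions equal $1$. A node fires if some row at it does. A group is *silent* if none of its nodes fires.

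Each rule partitions the states into classes and assigns a radius to each class. The distance is zero within a class, and it is the sum of the two radii between different classes. This is a pseudometric. The anchor always forms a class of radius $1$.

For rule $t$ at level $l<L$, each node $v$ of height $l$ has a class of radius $2$. It contains the rows at $v$ and the firing rows in group $t$ of $v$. All remaining states form one more class of radius $2$. If the anchor occurs in the sample, a row at $v$ is assigned the prediction $1$ exactly when it is alone in its class. Hence
$$v\text{ fires}\iff v\text{ holds exactly one row and has an odd number of silent groups}.\tag{2}$$

For rule $t$ at level $L$, the firing rows in group $t$ of the root form a class of radius $1/2$. The remaining non-anchor states are classified by their inputs, with radius $2$. If the anchor occurs, a generic query almost surely receives the prediction $1$ exactly when group $t$ is silent. The output is then the parity of the number of silent groups of the root.

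*Pivotal leaves.* Through (2), regard this parity as a function of the numbers of rows at the $N$ nodes. Let $X\le N$ count the leaves at which adding one row changes it.

First suppose that the counts are independent $\mathrm{Poisson}(1)$ variables. A node of height $l<L$ then fires with probability $q_l$. Let $J_l$ be the expected number of leaves at which adding a row changes whether this node fires, and put $I_l=J_l/q_l$. We have $I_0=1/(e-1)>1/2$.

A change at a child propagates exactly when the other nodes of its group do not fire and the parent holds one row. By independence,
$$J_l=e^{-1}T_lb_l(1-q_{l-1})^{b_l-1}J_{l-1}\ge e^{-1}p_l\,T_l\lambda_l\,I_{l-1}.$$
If $T_l=1$, then $q_l=p_l/e$. Otherwise $\lambda_l=1$, and (1) gives $p_l\ge e^{-4}$ and $q_l\le1/e$. In both cases $I_l\ge e^{-4}T_l\lambda_lI_{l-1}$. At the root the same computation applies without the factor $e^{-1}$, so
$$\mathbf E_{\rm Poi}X\ge e^{-4}K_LI_{L-1}\ge\tfrac12e^{-4L}c_1\Lambda.$$

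*Fixed sample size.* In a sample of size $m-1$, the counts given their total $u$ have the same law as in the Poisson model. The likelihood ratio of the totals is
$$\frac{\mathbb P[\mathrm{Bin}(m-1,N/m)=u]}{\mathbb P[\mathrm{Poi}(N)=u]}=\frac{\mathbb P[\mathrm{Poi}(m-N)=m-1-u]}{\mathbb P[\mathrm{Poi}(m)=m-1]}.$$
By Stirling's formula, this is at least an absolute constant $c_2>0$ when $|u-N|\le\sqrt m$. By Bernstein's inequality, the other totals have Poisson probability at most $2\exp(-m^{\varepsilon/2}/4)$. Thus $\mathbf EX\ge c_2\mathbf E_{\rm Poi}X-o(1)$.

Finally, $z_m$ falls at any given leaf with probability $1/m$, and the query is generic with probability at least $1/2$. Discarding the samples that contain no anchor gives
$$\Delta\ge\frac{\mathbf EX-N(3/4)^{m-1}}{2m}\ge\frac{c\Lambda}m.\qquad∎$$

For example, among stacks with one 1-NN classifier per level, the worst-case stability is $\Theta_L((\log m)^{L-1}/m)$. For a 1-NN combiner over $T\le\sqrt m$ base 1-NN classifiers, it is $\Theta((T+\log m)/m)$. Adding base models therefore makes the worst case worse.

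### 5.3 Why does leave-one-out training improve stacking?

In the preceding construction, a few exceptional rows are the nearest neighbors of most queries. A norm and leave-one-out training together prevent this.

**Theorem 5.3 (Product law for two levels).** *Every leave-one-out stack as in Definition 3.2 satisfies, for every distribution,*
$$\Delta\le100\,kK/m.$$
*For large $m$ and $kK\le m/4$, some such stack and distribution have $\Delta\ge kK/(11m)$.*

With the values $\beta(g)=k/m$ and $\beta(f^{(t)})=k_t/m$ used in [1], the upper bound reads
$$\Delta\le100\,m\,\beta(g)\sum_{t=1}^T\beta(f^{(t)}).$$
The constant in Stone's argument is exponential in $T$, but only its logarithm will enter the proof.

Let $\mathcal N(S,x)$ be the set of the at most $K$ base neighbors of $x$ in a sample $S$. For a fresh example $z$, put
$$\nu(S,x)=m\,\mathbb P_z[z\in\mathcal N(S\cup\{z\},x)].$$
This depends on $S$ only through the neighbor lists of $x$.

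**Lemma 5.2 (Fragile rows are rare).** *If $S$ is an i.i.d. sample of size $n\ge\max(2K,m/2)$, independent of $x$, then*
$$\mathbb P[\nu(S,x)>s]\le\tau(s):=4^Ke^{-s/8}.$$

*Proof.* As in [18], fix $2K$ disjoint blocks of size $\lfloor n/(2K)\rfloor$. Some union $B$ of $K$ blocks avoids $\mathcal N(S,x)$, and $|B|\ge m/8$. For this $B$ we have $\nu(S\setminus B,x)=\nu(S,x)$, and no point of $B$ becomes a neighbor when added to $S\setminus B$. For a fixed $B$, given $S\setminus B$ with $\nu(S\setminus B,x)>s$, the latter event has probability at most $e^{-s/8}$. There are at most $4^K$ choices of $B$. ∎

**Lemma 5.3 (Stone's argument with ties).** *Fix points $u_0,\dots,u_n$ in a $T$-dimensional normed space, and break ties by independent uniform keys. The expected number of indices $a\ge1$ that have $0$ among their $r$ nearest other indices is at most $(5^T+1)r$.*

*Proof.* By a volume argument, the unit sphere can be partitioned into at most $5^T$ sets in which all distances are less than $1$. These sets define cones at $u_0$. If $u_a$ and $u_b$ lie in one cone and $0<\|u_b-u_0\|\le\|u_a-u_0\|$, the triangle inequality gives $\|u_a-u_b\|<\|u_a-u_0\|$. So each cone contributes at most $r$ indices.

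If $g$ other points coincide with $u_0$, each selects $0$ with probability at most $r/g$. Together they contribute at most $r$ in expectation. ∎

*Proof of Theorem 5.3.* *Upper bound.* We may assume $m\ge100kK$. Let $S=\mathcal D^{\setminus m}$, and let $\mathcal M(\cdot,x)$ denote the set of rows selected by the combiner. The predictions agree if the query keeps its features and every row selected in either sample is present, with the same features, in both. So they can differ only in two cases:

1. The example $z_m$ lies in $\mathcal N(\mathcal D,x)$, in $\mathcal M(\mathcal D,x)$, or in $\mathcal N(\mathcal D^{\setminus j},x_j)$ for some $j\in\mathcal M(\mathcal D,x)$.
2. It lies in $\mathcal N(\mathcal D^{\setminus j},x_j)$ for some $j\in\mathcal M(S,x)$.

By symmetry, the first case has probability at most $(K+k+kK)/m\le3kK/m$. For the second, put $\nu_j=\nu(S^{\setminus j},x_j)$ and
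$$H(s)=\mathbf E\,\#\{j\in\mathcal M(S,x):\nu_j>s\}\le k.$$
Given $S$ and $x$, the second case has probability at most $\sum_{j\in\mathcal M(S,x)}\nu_j/m$. Therefore
$$\Delta\le\frac{3kK}m+\frac1m\int_0^\infty H(s)\,ds.\tag{3}$$

Complete $x$ to a marked example $z_0$, and let $U=S\cup\{z_0\}$. Put $u_j=f_{U^{\setminus j}}(x_j)$ and $\nu_j^+=\nu(U^{\setminus j},x_j)$ for $0\le j<m$. These pairs are exchangeable and independent of the combiner's keys, and $u_0=f_S(x)$.

Call a row $j\ge1$ *touched* if $z_0\in\mathcal N(U^{\setminus j},x_j)$. By symmetry, at most $K$ rows are touched in expectation. An untouched row has feature vector $u_j$ in $S$, and it satisfies $\nu_j=\nu_j^+$.

Let $Q=e^{s/16}$. We split $H(s)$ into three contributions.

- More than $Q$ rows are touched with probability at most $K/Q$. This event contributes at most $kK/Q$.
- Given $S$, row $j$ is touched with probability $\nu_j/m$. By Lemma 5.2, the touched rows with $\nu_j>s$ contribute at most $\mathbf E[\nu_1\mathbf 1\{\nu_1>s\}]\le(s+8)\tau(s)$.
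- If at most $Q$ rows are touched, every selected untouched row is among the $r=\lfloor k+Q\rfloor\le2kQ$ indices nearest to $0$ in the configuration $(u_j)$. Exchanging the indices $0$ and $j$, and applying Lemmas 5.2 and 5.3, bounds this contribution by
$$\mathbf E\big[\mathbf 1\{\nu_0^+>s\}\,\#\{a:0\text{ is among the }r\text{ nearest to }a\}\big]\le2(5^T+1)kQ\,\tau(s).$$

Since $T\le K$ and $s+8\le16Q$, we obtain
$$H(s)\le ke^{-s/16}\big(K+16\cdot4^K+2(5^K+1)4^K\big)\le ke^{5K-s/16}.$$
Together with $H\le k$, this gives $\int_0^\infty H\le k(80K+16)$. The upper bound follows from (3).

*Lower bound.* Let an input consist of a uniform point on a circle and an independent fair sign. Let the label be another independent fair sign. The single base rule returns the input sign of the $K$-th clockwise successor. The combiner returns the product of the selected labels. Under leave-one-out training, the features are a permutation of the input signs.

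With probability $1-K/m\ge3/4$, the deleted example is not a base neighbor of the query. Independently, with probability at least $1-(1-K/m)^k\ge kK/(2m)$, one of its $K$ predecessors has one of the $k$ smallest combiner keys. Fix such a row $j$.

With conditional probability $1/2-o(1)$, the deletion flips the feature of $j$ and each input sign occurs more than $k$ times. Row $j$ is then selected in exactly one of the two samples, so the two products of labels differ with probability $1/2$. Hence $\Delta\ge(3/32-o(1))\,kK/m$. ∎

### 5.4 Why is in-sample training less stable?

Theorem 5.2 shows that Theorem 5.3 needs its restriction on the combiner's distance. It also needs leave-one-out training, even for a very small stack.

**Theorem 5.4 (In-sample training incurs the logarithm).** *On $\mathbb R^2$, stack the 1-NN classifier on the first coordinate and the 3-NN classifier on the second under a Euclidean 1-NN combiner. With leave-one-out training, $\Delta\le400/m$ for every distribution. With in-sample training, the supremum of $\Delta$ over distributions is $\Theta((\log m)/m)$.*

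*Proof.* The upper bounds follow from Theorems 5.3 and 5.1. For the lower bound, put
$$\lambda=\tfrac12\ln m,\qquad\pi=\mathbb P[\mathrm{Bin}(m-1,\lambda/m)=1]\sim\frac\lambda{\sqrt m},\qquad N=\Big\lfloor\frac1{2\pi}\Big\rfloor.$$
The first coordinate is uniform on $[0,1]$ and independent of everything else. For $v=1,\dots,N$, the second coordinate has

- a *light* atom at $3v$, with mass $\lambda/m$ and label $1$;
- a *heavy* atom at $3v+1$, with mass $1/(2N)$ and label $0$.

The remaining mass forms a heavy atom at $0$ with label $1$.

Let $Y$ count the light atoms that hold exactly one point of $S=\mathcal D^{\setminus m}$. Two given light atoms both do so with probability
$$(m-1)(m-2)(\lambda/m)^2(1-2\lambda/m)^{m-3}\sim\pi^2.$$
Hence $\mathbb P[Y=1]\ge\mathbf EY-\mathbf E[Y(Y-1)]=1/4-o(1)$. With probability $1-o(1)$, every heavy atom holds at least three points of $S$ and each label occurs at least $m/3$ times. Condition on second coordinates for which all these events occur.

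The in-sample 1-NN prediction of a row is its own label. So the lone point at a light atom has features $(1,0)$, and every other row has features $(0,0)$ or $(1,1)$. With probability at least $\frac12\cdot\frac13$, the query lies at an atom of label $0$ and its first-coordinate neighbor has label $1$. Its features are then $(1,0)$, and $F_S(x)=1$.

With probability $\lambda/m$, the example $z_m$ joins the lone point. The query keeps its features, but no training row has features $(1,0)$ any more. All rows are now at distance $1$ from the query. The row with the smallest combiner key has label $0$ with probability at least $1/3$, and then $F_{\mathcal D}(x)=0$. Multiplying these probabilities gives
$$\Delta\ge(1-o(1))\,\frac{\ln m}{144\,m}.\qquad∎$$

## 6 Conclusion

Nearest-neighbor rules remain stable under stacking, without assumptions on the data or the dissimilarities. The quantity that multiplies across levels is $K_l+\log m$, and the resulting bound is sharp at every fixed depth when $\Lambda\le m^{1-\varepsilon}$. For two levels with a normed combiner, leave-one-out training replaces the formula of [1] by the sharp order $m\,\beta(g)\sum_t\beta(f^{(t)})$, whereas in-sample training can lose a logarithm. We have not determined the best dependence of the constants on $L$, or whether nested leave-one-out training removes the logarithms at depth three and beyond.
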